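\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Over-parametrized deep neural networks\\[1mm]
can diverge on noiseless smooth data}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Kohler and Krzy\.zak (2019) defined an over-parametrized deep network with
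logistic activation function, trained by gradient descent, and showed that it
has worst-case $L_2$ error at least $1/6$, because it fits the noise. We show
that its worst-case error grows like a power of the sample size, and that no noise
is needed for this. For noiseless observations of a bounded $(p,C)$--smooth
function and arbitrary design distributions on the unit cube, the worst-case error
tends to infinity if $p<p^*-1/2$ and to zero if $p>p^*$. The number $p^*$ is
explicit and grows without bound with the width of the subnetworks. For
$p<p^*-1/2$ there are also fixed noiseless distributions for which the
prediction at a new point diverges in probability along a subsequence of sample
sizes. They are generic in the sense of Baire, and truncation does not make the
estimate consistent for them.

\section{Introduction}
\label{se1}

Neural networks often have many more weights than there are data points, and they
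are often trained until they reproduce the data. Nonparametric regression
gives a precise way to ask what this does to their predictions. Let
$(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with
values in $\R^d\times\R$, and let $m(x)=\EXP\{Y|X=x\}$. An estimate $m_n$ of $m$
is computed from the last $n$ pairs and is judged by its $L_2$ error
\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
In the distribution-free theory (see Gy\"orfi et al.\ (2002)) smoothness
of $m$ is assumed, but no regularity of the design distribution $\PROB_X$.

In this setting Kohler and Krzy\.zak (2019) studied a linear combination of
polynomially many deep logistic networks with large random initial weights. They
proved that gradient descent nearly minimizes the empirical risk over all
functions if distinct design points are well separated. They also proved that
every estimate with this property fails when $X$ is uniformly distributed on $n$
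points and $Y$ is pure noise. This gives the lower bound $1/6$ for the worst-case
error of their network. The argument uses nothing but the small training error.
So it cannot give more than a constant for bounded $Y$, since the empirical risk
has bounded minimizers. It also says nothing about noiseless data $Y=m(X)$, where
the nearest neighbor estimate has training error zero and is consistent uniformly
over all designs on the unit cube and all bounded $(p,C)$--smooth $m$.

Later work on interpolation in fixed dimension has concentrated on noise as well.
Rakhlin and Zhai (2018), Buchholz (2022) and Haas et al.\ (2023) bounded the error
of kernel estimates which fit noisy data from below by a constant; see also
Karhadkar et al.\ (2026). On the other hand, Belkin, Rakhlin and Tsybakov (2018) and Haas et
al.\ (2023) constructed interpolating estimates with good rates for regular
designs. Mallinar et al.\ (2022) call overfitting catastrophic if the error tends
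to infinity. The closest result of this type is due to Joshi, Vardi and Srebro
(2023). They showed that the $L_2$ error of the minimum norm interpolating shallow
ReLU network on the real line diverges, because neighboring design points carry
different noise. Holzm\"uller and Steinwart (2020) found another cause of
inconsistency, namely bad local minima. Drews and Kohler (2023) proved that
truncated networks of the type considered here are universally consistent for
bounded $X$ if the initial weights are chosen much smaller.

Divergence without noise is classical for polynomial interpolation (Runge (1901),
Erd\H{o}s and V\'ertesi (1980)) and is known for Gaussian radial basis functions
(Platte and Driscoll (2005)). Wein and Wojtowytsch (2026) study the Runge
phenomenon for over-parametrized polynomials, and Ma, Wu and E (2020) study the
effect of small eigenvalues on gradient descent in random feature models. In these
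works the basis functions are fixed. For the network of Kohler and Krzy\.zak
there are several reasons to expect better behavior. Gradient descent is stopped
after polynomially many steps, which acts as a regularization. Most subnetworks are
nearly step functions. And the error is measured under the distribution from which
the design points are drawn, so divergence in regions without data does not count.

In this paper we show that the estimate nevertheless has a Runge phenomenon, and
we locate the smoothness at which it disappears up to half a derivative. Suppose
that there are $k_n$ subnetworks of depth $L$, that the initial weights lie in
$[-B_n,B_n]$, and that step size times number of steps equals $T_n$. Set
\begin{equation}
\label{eqR}
R_n(p)=\frac{k_n\cdot T_n}{n\cdot B_n^{2Lp}}.
\end{equation}
We work in the range of parameters (\ref{eqA}) below, which contains the choice of
Kohler and Krzy\.zak. If $R_n(p+1/2)$ grows polynomially, then the worst-case
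error on noiseless $(p,C)$--smooth data is at least $n^{-\delta}R_n(p+1/2)$ for
every $\delta>0$. The squared error at a new point is this large with probability
close to one, and along a subsequence the same happens for a generic fixed
distribution. Conversely, for $p>d+1$ the worst-case error is at most
$R_n(p)+1/n$, up to a logarithmic factor. The lower bounds use irregular designs,
and we make no claim of divergence for a fixed design with a density.

The examples consist of about $n$ small clusters. In each cluster a few points lie
extremely close together, and $m$ has a tiny bump at one of them. Gradient descent
runs long enough to fit the bump, and this forces a high derivative of the network
to be huge. On the scale of a cluster the network is almost a polynomial of bounded
degree. Hence it is huge at most of the other points of the cluster, and these
points carry almost all of the mass.

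We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, the
$\ell_1$ and the supremum norm, $x^{(1)}$ for the first coordinate of $x$, and $e_1$
for the first unit vector. If $p=q+s$ with an integer $q\geq0$ and $0<s\leq1$, then
$m:\R^d\to\R$ is $(p,C)$--smooth if all its partial derivatives of order $q$ exist
and are H\"older continuous with exponent $s$ and constant $C$.

Section \ref{se2} defines the estimate, Section \ref{se3} states the results, and
Section \ref{se4} contains the proofs.

\section{The over-parametrized neural network regression estimate}
\label{se2}

Fix integers $d\geq1$, $k_0\geq1$ and $L\geq2$, and let $\sigma(z)=1/(1+e^{-z})$. A
subnetwork is a fully connected network with $k_0$ neurons in each of the layers
$1,\dots,L-1$ and one neuron in layer $L$. Each neuron applies $\sigma$ to its
input, which is an affine function of the outputs of the previous layer (of $x$ in
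layer $1$). Including the biases, a subnetwork has
\[
W=(L-2)\cdot(k_0^2+k_0)+k_0\cdot(d+2)+1
\]
weights. For $w\in\R^W$ we denote the input of the last neuron by $g(x;w)$ and its
output by $\phi(x;w)=\sigma(g(x;w))$. The full network is
\[
f_\bc(x)=f_{\ba,\bw}(x)=a_0+\sum_{k=1}^{k_n}a_k\cdot\phi(x;w_k),
\]
where $\ba=(a_0,\dots,a_{k_n})$, $\bw=(w_1,\dots,w_{k_n})$ and $\bc=(\ba,\bw)$.

We start with $\ba^{(0)}=0$ and with vectors $w_k^{(0)}$ which are uniformly
distributed on $[-B_n,B_n]^W$ and independent of each other and of all observations.
All weights are then trained by
\[
\bc^{(t+1)}=\bc^{(t)}-\lambda_n\cdot\nabla F_n(\bc^{(t)}),\qquad
F_n(\bc)=\frac1n\sum_{i=1}^n|f_\bc(X_i)-Y_i|^2,
\]
and the estimate is $m_n=f_{\bc^{(t_n)}}$. Put $T_n=\lambda_n\cdot t_n$. We assume
that for some $c_1>0$ and all large $n$
\begin{equation}
\label{eqA}
B_n^L\geq n^2,\quad k_n\geq B_n^{4L},\quad \lambda_n\leq\frac1{n k_n},\quad
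\frac n{k_n}\leq T_n\leq B_n,\quad k_n+t_n\leq n^{c_1}.
\end{equation}
The estimate in Theorem 1 of Kohler and Krzy\.zak (2019) is the case
\begin{equation}
\label{eqKK}
k_0\geq2d,\quad B_n=n^4,\quad k_n=n^{5W+2},\quad
\lambda_n=n^{-(8W+16L+7)},\quad T_n=2n^2.
\end{equation}

\section{Main results}
\label{se3}

Fix $C>0$. For $p>0$ let $\M_p$ be the set of $(p,C)$--smooth functions $m$ with
$\|m\|_\infty\leq1$, and let $\D_p$ be the class of noiseless distributions
\[
X\in[0,1]^d,\qquad Y=m(X)\quad\mbox{for some }m\in\M_p.
\]
Noisy data play the role of $p=0$: we let $\D_0$ be the class of all distributions
with $X\in[0,1]^d$ and $|Y|\leq1$. Probabilities and expectations refer to the
sample, the initial weights and the new point $X$. Recall the definition
(\ref{eqR}) of $R_n$.

Our first result is the lower bound.

\begin{theorem}
\label{th1}
Assume (\ref{eqA}). Let $p\geq0$, and assume that for some $c_2>0$ and all large $n$
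\begin{equation}
\label{eqB}
R_n(p+1/2)\geq n^{c_2}.
\end{equation}
Then for every $\delta>0$ and all sufficiently large $n$ there is a distribution in
$\D_p$ such that
\begin{equation}
\label{eqlow}
\PROB\left\{|m_n(X)-m(X)|^2>n^{-\delta}\cdot R_n(p+1/2)\right\}>1-\delta.
\end{equation}
For $p=0$ we can take $Y$ uniformly distributed on $[-1,1]$ and independent of $X$,
so that $m=0$.
\end{theorem}

As in Kohler and Krzy\.zak (2019), the design in our proof is discrete and depends
on $n$. The next theorem removes both features, at the price of passing to a
subsequence. Let $\mathcal P$ be the set of probability measures on $[0,1]^d$ with
the weak topology, and equip $\M_p$ with the supremum norm.

\begin{theorem}
\label{th2}
Let $p>0$ and assume (\ref{eqA}) and (\ref{eqB}). There is a dense $G_\delta$ set of
pairs $(\mu,m)\in\mathcal P\times\M_p$ with the following properties. The measure
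$\mu$ has no atoms and has support $[0,1]^d$. If $\PROB_X=\mu$ and $Y=m(X)$, then
there are sample sizes $n_l\to\infty$ with
\[
\PROB\left\{|m_{n_l}(X)-m(X)|^2>n_l^{-1/l}\cdot R_{n_l}(p+1/2)\right\}>1-\frac1l
\qquad(l\in\N).
\]
\end{theorem}

\head{Remark 1.} Truncation does not repair this. Take a pair from Theorem \ref{th2}
with $\|m\|_\infty<1/2$ and truncate $m_n$ at arbitrary levels $\pm\beta_n$ with
$\beta_n\geq1$. The absolute error of the truncated estimate is at least
$\min\{|m_n-m|,1/2\}$ at every point. So the limit superior of its expected $L_2$
error is at least $1/4$.

\medskip
Our third result shows that the lower bound cannot be improved by much. Set
\[
\Err_n(p)=\sup_{(X,Y)\in\D_p}\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]

\begin{theorem}
\label{th3}
Assume (\ref{eqA}), and let $p=0$ or $p>d+1$. There is $c_3>0$ such that for all
sufficiently large $n$
\[
\Err_n(p)\leq c_3\cdot(\log n)^2\cdot\left(R_n(p)+\frac1n\right).
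\]
\end{theorem}

\begin{corollary}
\label{co1}
Let $m_n$ be the estimate (\ref{eqKK}) of Kohler and Krzy\.zak, and set
\[
p^*=\frac{5W+3}{8L}.
\]
For every $\delta>0$ and all sufficiently large $n$ the following holds.
\begin{enumerate}
\item[a)] $n^{5W+3-4L-\delta}\leq\Err_n(0)\leq n^{5W+3+\delta}$, and the lower
bound holds already for distributions with $m=0$.
\item[b)] If $0<p<p^*-1/2$, then $\Err_n(p)\geq n^{8L(p^*-1/2-p)-\delta}$, and
Theorem \ref{th2} applies.
\item[c)] If $p>d+1$, then $\Err_n(p)\leq n^{8L(p^*-p)+\delta}+n^{-1+\delta}$.
\end{enumerate}
In particular, $\Err_n(p)\to\infty$ for $p<p^*-1/2$ and $\Err_n(p)\to0$ for $p>p^*$.
\end{corollary}

\head{Proof.} From $k_0\geq2d$ we get $W\geq6d(L-1)+1$. This implies $5W+2\geq16L$,
hence (\ref{eqA}), and it implies $p^*>d+1$. Since $R_n(p)=2n^{8L(p^*-p)}$, the
assertions follow from the three theorems. \eop

\head{Remark 2.} In the smallest case $d=1$, $L=k_0=2$ we have $W=7$ and $p^*=19/8$.
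Here the bound $1/6$ in Corollary 1 of Kohler and Krzy\.zak (2019) is replaced by
$n^{30-\delta}$, and for noiseless Lipschitz data the worst-case error is at least
$n^{14-\delta}$. Moreover, $p^*\to\infty$ as $k_0\to\infty$. So no finite degree of
smoothness protects all of these estimates.

\head{Remark 3.} The failure is created by training. Let $d+1<p<p^*-1/2$ and stop
the iteration of (\ref{eqKK}) early, at $T_n=n/k_n$. Then Theorem \ref{th3} bounds
the error by a constant times $(\log n)^2/n$, uniformly over $\D_p$. At the end of
the same run the worst-case error is a positive power of $n$.

\head{Remark 4.} Where both apply, the bounds of Theorems \ref{th1} and \ref{th3}
are linear in $k_nT_n$ and differ essentially by the factor $B_n^L$. We do not close
this gap. In particular, the behavior of the estimate (\ref{eqKK}) for
$p^*-1/2\leq p\leq p^*$ remains open.

\section{Proofs}
\label{se4}

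We abbreviate $K=k_n$, $B=B_n$, $T=T_n$, $\lambda=\lambda_n$, and set
\[
h=(2k_0B)^{-L}.
\]
Throughout, (\ref{eqA}) holds and $n$ is sufficiently large. The letter $c$ denotes
positive constants which may change from line to line. These constants, the
constants in $O(\cdot)$ and the required size of $n$ do not depend on the data, the
weights or the points $x$, $\xi$ under consideration.

\subsection{Proof of Theorem \ref{th1}}

\begin{lemma}
\label{le1}
Let $x\in[0,1]^d$ and $\|w\|_\infty\leq2B$.

\noindent\textbf{a)} The first partial derivatives of $g(x;w)$ and $\phi(x;w)$ with
respect to $w$ are $O(B^{L-1})$, and the second ones are $O(B^{2L-2})$.

\noindent\textbf{b)} The function $s\mapsto g(x+hse_1;w)$ is holomorphic and $O(B)$
on the complex disc $|s|\leq2k_0B$. On $|s|\leq1$ its imaginary part is bounded by
$1$, and $s\mapsto\phi(x+hse_1;w)$ is holomorphic and bounded by $1$.
\end{lemma}

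\head{Proof.} a) By the chain rule and induction on $l$, the inputs and outputs of
layer $l$ have first derivatives $O(B^{l-1})$ and second derivatives $O(B^{2l-2})$.

b) On the strip $|\mathrm{Im}\,z|\leq1$ we have $\mathrm{Re}\,e^{-z}>0$. Hence
$|\sigma(z)|\leq1$ and $|\sigma'(z)|=|\sigma(z)\sigma(-z)|\leq1$, and so
$|\mathrm{Im}\,\sigma(z)|\leq|\mathrm{Im}\,z|$. By induction, the inputs of layer $l$
have imaginary part at most $(2k_0B)^lh|s|$ in absolute value, as long as the inputs
of the earlier layers lie in the strip. For $|s|\leq2k_0B$ this keeps the layers
$1,\dots,L-1$ in the strip, and for $|s|\leq1$ also layer $L$. \eop

By part a) and the Cauchy-Schwarz inequality, all $\bw$, $\bw'$ with components
bounded by $2B$ satisfy
\begin{equation}
\label{eqlip}
|f_{\bb,\bw}(x)-f_{\bb,\bw'}(x)|\leq c\,B^{L-1}\|\bb\|\,\|\bw-\bw'\|
\qquad(x\in[0,1]^d,\ \bb\in\R^{K+1}).
\end{equation}

The next lemma uses convexity in the outer weights, as does Lemma 1 of Drews and
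Kohler (2023). We need a version in which the comparison vector may change
arbitrarily from step to step. Write $F^{(t)}=F_n(\bc^{(t)})$ and
$S_t=\lambda\sum_{s<t}F^{(s)}$.

\begin{lemma}
\label{le2}
Let $X_i\in[0,1]^d$ and $|Y_i|\leq1$ for all $i$, and let $t\leq t_n$.

\noindent\textbf{a)} We have $\|\bc^{(t)}-\bc^{(0)}\|^2\leq2T$ and
$F^{(t+1)}\leq F^{(t)}-\frac\lambda2\|\nabla F_n(\bc^{(t)})\|^2$.

\noindent\textbf{b)} Suppose that for each $s<t$ there is $\bb_s\in\R^{K+1}$ with
$\|\bb_s\|^2\leq A$ and $F_n(\bb_s,\bw^{(s)})\leq E$. Then
\[
\|\ba^{(t)}\|^2+S_t\leq2TE+2(1+\log t_n)A+2\lambda.
\]
\end{lemma}

\head{Proof.} a) On the ball $\|\bc-\bc^{(0)}\|\leq B$, Lemma \ref{le1} gives
$|f_\bc(X_i)-Y_i|=O(B\sqrt K)$ and $\|\nabla_\bc f_\bc(X_i)\|^2=O(K+B^{2L})=O(K)$.
The Hessian of $f_\bc(X_i)$ is block diagonal, with one block for each $(a_k,w_k)$,
and has norm $O(B^{2L-1})$. So the Hessian of $F_n$ has norm
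$O(K+B^{2L}\sqrt K)=O(K)$ on this ball, which is less than $1/\lambda$.

Assume that the descent inequality holds for all steps before $t$. Since
$F^{(0)}\leq1$, we get
\[
\|\bc^{(t)}-\bc^{(0)}\|^2\leq t\lambda^2\sum_{s<t}\|\nabla F_n(\bc^{(s)})\|^2
\leq2t\lambda\leq2T\leq2B.
\]
Because $F^{(t)}\leq1$, the next step has length $O(\lambda\sqrt K)$ and stays
in the ball. Taylor's formula now gives the descent inequality for step $t$.

b) Let $z_s$ be the gradient of $F_n$ with respect to $\ba$ at $\bc^{(s)}$. By
convexity, $\langle z_s,\ba^{(s)}-\bb_s\rangle\geq F^{(s)}-E$. Therefore
\[
\|\ba^{(s+1)}\|^2\leq\|\ba^{(s)}\|^2+2\lambda\left(E-F^{(s)}+\sqrt A\,\|z_s\|\right)
+\lambda^2\|z_s\|^2.
\]
By a) we have $\lambda^2\sum_{s<t}\|z_s\|^2\leq2\lambda$, and by the
Cauchy-Schwarz inequality and summation by parts
\[
\Big(\lambda\sum_{s<t}\|z_s\|\Big)^2
\leq\sum_{s<t}\frac1{s+1}\cdot2\lambda\sum_{s<t}(s+1)(F^{(s)}-F^{(s+1)})
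\leq2(1+\log t_n)S_t.
\]
Summing over $s<t$ yields
$\|\ba^{(t)}\|^2+2S_t\leq2TE+2\sqrt{2(1+\log t_n)AS_t}+2\lambda$. The middle term
on the right is at most $2(1+\log t_n)A+S_t$. \eop

Two consequences of part a) will be used repeatedly:
\begin{equation}
\label{eqcrude}
T\cdot F^{(t_n)}\leq S_{t_n}\qquad\mbox{and}\qquad
\|\ba^{(t_n)}\|_1\leq\sqrt{2T(K+1)}\leq n^{c_1}.
\end{equation}

Next we show that a positive fraction of the subnetworks acts like a chain of single
neurons. Write $w=(u,u_0,v)$, where $u\in\R^d$ and $u_0$ are the weights and the bias
of the first neuron of layer $1$. For $l=2,\dots,L$ let $v_l$ be the weight between
the first neurons of the layers $l-1$ and $l$, and let $\bar v_l$ be the bias of the
latter. Let $V_\eta$ be the set of all $v\in[-B,B]^{W-d-1}$ such that
\begin{itemize}
\item $|v_l-B/2|\leq\eta B$ and $|\bar v_l+B/4|\leq\eta B$ for $l=2,\dots,L$,
\item each neuron which is not the first of its layer has nonpositive weights and a
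bias of at most $-B/2$.
\end{itemize}
Under the initial distribution, $\PROB\{v\in V_\eta\}$ is positive and independent
of $n$. Define
\[
\Psi_1(y)=y,\qquad\Psi_l(y)=v_l\,\sigma(\Psi_{l-1}(y))+\bar v_l,\qquad\Psi=\Psi_L.
\]

\begin{lemma}
\label{le3}
Let $\eta>0$ be fixed and sufficiently small, and let $v\in V_\eta$. Then
\begin{equation}
\label{eqchain}
g(x;w)=\Psi(u^Tx+u_0)+O(B^{L-1}e^{-B/2})\qquad(x\in[0,1]^d).
\end{equation}
We have $0<\Psi'(y)\leq B^{L-1}e^{-|y|}$, and the range of $\Psi$ contains
$[-\eta B,\eta B]$. Whenever $|\Psi(y)|\leq\eta B$, we have $|y|\leq1$ and
$\Psi'(y)=(B/8)^{L-1}(1+O(\eta))$, where the constant in $O(\eta)$ depends only on $L$.
\end{lemma}

\head{Proof.} On $[0,1]^d$ every neuron which is not the first of its layer has output
at most $e^{-B/2}$. This gives (\ref{eqchain}) by induction over the layers. The
first bound on $\Psi'$ follows from
$\Psi'=\prod_{l=2}^Lv_l\,\sigma'(\Psi_{l-1})$ and $\sigma'(y)\leq e^{-|y|}$.

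If the range of $\Psi_{l-1}$ contains $[-1,1]$, then $\Psi_l$ attains values within
$2\eta B$ of $\pm(\sigma(1)-1/2)B/2$. So its range contains
$[-\eta B,\eta B]\supseteq[-1,1]$. Finally, $|\Psi_l(y)|\leq\eta B$ implies
$\sigma(\Psi_{l-1}(y))=1/2+O(\eta)$. Hence $|\Psi_{l-1}(y)|\leq1\leq\eta B$ and
$v_l\,\sigma'(\Psi_{l-1}(y))=(B/8)(1+O(\eta))$. We apply this for $l=L,\dots,2$. \eop

Fix $\rho>0$, and put $\alpha=4\cdot(16k_0)^{-L}$ and
$\epsilon_n=\exp(-n^{1/L})$. For $\xi\in[0,1]^d$ define
\begin{align*}
I(\xi)&=\{\xi+hse_1:0\leq s\leq1\},\\
C_\pm(\xi)&=\left\{x\in[0,1]^d:\pm(x^{(1)}-\xi^{(1)})\geq
\rho\max\{1/n,\|x-\xi\|_1\}\right\}.
\end{align*}
We call $w\in[-2B,2B]^W$ a \emph{$(\xi,\tau,\zeta)$--step} if
$\phi(\cdot;w)\leq\epsilon_n$ on $C_-(\xi)$, $\phi(\cdot;w)\geq1-\epsilon_n$ on
$C_+(\xi)$, and
\[
|\phi(\xi+hse_1;w)-\sigma(\tau+\alpha s)|\leq\zeta
\qquad\mbox{for all complex }s\mbox{ with }|s|\leq1.
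\]

\begin{lemma}
\label{le4}
Fix $\tau\in\R$ and $\zeta>0$. Let $I(\xi)\subseteq[0,1]^d$, and let $w$ be uniformly
distributed on $[-B,B]^W$. With probability at least $c\cdot h$, every $w'$ with
$\|w'-w\|\leq h$ is a $(\xi,\tau,\zeta)$--step.
\end{lemma}

\head{Proof.} For a small fixed $\eta\leq\rho/4$ consider the event
\[
v\in V_\eta,\qquad\|u-(B/2)e_1\|_\infty\leq\eta B,\qquad
|\Psi(u^T\xi+u_0)-\tau|\leq\eta.
\]
The first two conditions have constant probability and do not involve $u_0$. Given
such $u$ and $v$, by Lemma \ref{le3} the third one holds for all $u_0$ in an interval
of length at least $cB^{1-L}$. This interval lies within distance $1$ of $-u^T\xi$,
hence in $[-B,B]$. So the event has probability at least $ch$.

Assume that it occurs and let $\|w'-w\|\leq h$. By Lemma \ref{le1} a) and
(\ref{eqchain}),
\[
g(x;w')=\Psi(u^Tx+u_0)+O(1/B)\qquad(x\in[0,1]^d).
\]
Put $G(s)=g(\xi+hse_1;w')$. Since $h\cdot(B/2)\cdot(B/8)^{L-1}=\alpha$, Lemma
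\ref{le3} gives $G(0)=\tau+O(\eta)$ and $G(1)=\tau+\alpha+O(\eta)$. By Lemma \ref{le1} b)
and Cauchy's estimates, $G(s)=G(0)+G'(0)s+O(1/B)$ for $|s|\leq1$. Thus
$G(s)=\tau+\alpha s+O(\eta)$ for $|s|\leq1$. As $|\sigma'|\leq1$ on the strip
$|\mathrm{Im}\,z|\leq1$, the last requirement of a step holds if $\eta$ is small.

For $x\in C_+(\xi)$ we have
\[
u^T(x-\xi)\geq\frac B2(x^{(1)}-\xi^{(1)})-\eta B\|x-\xi\|_1\geq\frac{\rho B}{4n}.
\]
So Lemma \ref{le3} and $B^L\geq n^2$ give
$\Psi(u^Tx+u_0)\geq\min\{\eta B,\,\tau-\eta+cB^L/n\}\geq c\,n^{2/L}$. Hence
$g(x;w')\geq n^{1/L}$ and $\phi(x;w')\geq1-\epsilon_n$. The case $x\in C_-(\xi)$ is
symmetric. \eop

The following interpolation lemma is the main tool. Its bound does not depend on the
distances between the nodes, and it holds simultaneously for all inner weights which
gradient descent can reach.

\begin{lemma}
\label{le5}
Fix $M\in\N$ and $\gamma>0$. Let $J\leq n$, and let $\xi_1,\dots,\xi_J$ satisfy
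\begin{equation}
\label{eqsep}
I(\xi_j)\subseteq[0,1]^d\quad\mbox{and}\quad
I(\xi_{j'})\subseteq C_-(\xi_j)\cup C_+(\xi_j)\qquad(j'\neq j).
\end{equation}
Let $s_1,\dots,s_M\in[0,n^{-\gamma}]$ be distinct. With probability $1-o(1)$,
$\bw^{(0)}$ has the following property. For all $\bw$ with
$\|\bw-\bw^{(0)}\|^2\leq2B$, all $D>0$ and all smooth $g_1,\dots,g_J:[0,1]\to\R$
whose derivatives of the orders $0,\dots,M-1$ are bounded by $D$, there is
$\bb\in\R^{K+1}$ with
\[
\|\bb\|^2\leq c\,\frac{nD^2}{Kh}\qquad\mbox{and}\qquad
\max_{i,j}|f_{\bb,\bw}(\xi_j+hs_ie_1)-g_j(s_i)|\leq c\,nD\epsilon_n.
\]
\end{lemma}

\head{Proof.} The derivative $\sigma^{(i)}$ is a polynomial in $\sigma$ of exact degree
$i+1$. So the components of
\[
z(\tau)=\left(1,\ \sigma(\tau),\ \alpha\sigma'(\tau),\ \dots,\
\frac{\alpha^{M-1}\sigma^{(M-1)}(\tau)}{(M-1)!}\right)
\]
are linearly independent functions of $\tau$, and we can fix $\tau_0,\dots,\tau_M$
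such that $z(\tau_0),\dots,z(\tau_M)$ is a basis of $\R^{M+1}$.

Fix $j$. A \emph{team} at $\xi_j$ consists of one $(\xi_j,\tau_l,\zeta)$--step for each
$l=0,\dots,M$. Let $\psi_l(s)$ be the output of its $l$-th member at $\xi_j+hse_1$.
By the mean value theorem for divided differences and Cauchy's estimates, the vector
\[
z_l=(1,\ \psi_l[s_1],\ \psi_l[s_1,s_2],\ \dots,\ \psi_l[s_1,\dots,s_M])
\]
satisfies $\|z_l-z(\tau_l)\|_\infty\leq2^M\zeta+o(1)$. If $\zeta$ is fixed small
enough, the system
\[
\sum_{l=0}^M\pi_lz_l=(0,\ g_j[s_1],\ g_j[s_1,s_2],\ \dots,\ g_j[s_1,\dots,s_M])
\]
therefore has a solution with $\pi_l=O(D)$. By Newton's interpolation formula,
$\sum_l\pi_l\psi_l(s_i)=g_j(s_i)$ for all $i$. At each point of $C_\pm(\xi_j)$ all
members of the team are within $\epsilon_n$ of the same value, and $\sum_l\pi_l=0$.
So this linear combination of subnetworks is $O(D\epsilon_n)$ on $I(\xi_{j'})$ for
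$j'\neq j$.

It remains to find many disjoint teams. By Lemma \ref{le4}, Chernoff's inequality and
$Kh\geq cB^{3L}$, with probability $1-o(1)$ there are for every pair $(j,l)$ at least
$cKh$ indices $k$ such that all vectors within distance $h$ of $w_k^{(0)}$ are
$(\xi_j,\tau_l,\zeta)$--steps. At most $2B/h^2=O(B^{2L+1})=o(Kh)$ indices satisfy
$\|w_k-w_k^{(0)}\|>h$. So for some integer $\nu\geq cKh$ and every $(j,l)$, at least
$\nu$ of the $w_k$ are $(\xi_j,\tau_l,\zeta)$--steps. We may assume that the intervals
$[\sigma(\tau_l)-\zeta,\sigma(\tau_l)+\zeta]$ are disjoint subsets of $(0,1)$. Then the
values at $\xi_1,\dots,\xi_J$ show that no $w_k$ is a step for two different pairs
$(j,l)$.

We form $\nu$ disjoint teams at every $\xi_j$, give their members the outer weights
$\pi_l/\nu$, and set all other outer weights to zero. Then
$\|\bb\|^2=O(JD^2/\nu)$, and the error at each node is $O(JD\epsilon_n)$. \eop

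We prove Theorem \ref{th1} in a stronger form, which also serves for Theorem
\ref{th2}. Call $\mu_0\in\mathcal P$ \emph{simple} if it is a finite mixture of uniform
distributions on nondegenerate closed segments in $(0,1)^d$ which are parallel to
$e_1$ and have disjoint projections to the first axis.

\begin{lemma}
\label{le6}
Assume (\ref{eqB}), let $\delta>0$ and let $\mu_0$ be simple.

\noindent\textbf{a)} Let $p>0$. Let $m_0$ be infinitely differentiable and
$(p,C')$--smooth for some $C'<C$, with $\|m_0\|_\infty<1$. There are pairs
$(\mu_n,m_n^*)\to(\mu_0,m_0)$ in $\mathcal P\times\M_p$ such that (\ref{eqlow}) holds
for all large $n$ if $\PROB_X=\mu_n$ and $Y=m_n^*(X)$.

\noindent\textbf{b)} Let $p=0$. There are $\mu_n\to\mu_0$ such that (\ref{eqlow})
holds for all large $n$ if $\PROB_X=\mu_n$ and $Y$ is uniformly distributed on
$[-1,1]$ and independent of $X$.
\end{lemma}

\head{Proof.} We treat both cases together, with $m_0=0$ in case b). We may assume
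$\delta<\min\{1,c_2\}$. The proof has five steps.

In the \emph{first step} we choose constants, none of which depends on $n$. Put
$\kappa=\delta/6$. Choose positive integers $r$ and then $N_0$ with
\[
\frac{c_1p}r\leq\frac\delta{10},\qquad
(r+1)\exp\left(-\frac{\kappa N_0}{r+1}\right)\leq\kappa.
\]
Set $\eta_1=\kappa/(2N_0)$ and $\eta_0=\eta_1/2^{r+2}$. Then choose, in this order,
an integer $N$, a number $\gamma>0$ and integers $q$ and $Q$ with
\[
N\geq\frac{16N_0^2}{\kappa\eta_0^2},\qquad
2\gamma\max\{p,N\}\leq\frac\delta{10},\qquad
q\geq\max\left\{r,\frac{2c_1}\gamma\right\},\qquad Q\geq\frac q\kappa.
\]

In the \emph{second step} we define the distribution. Set
\[
U=\frac{KTh}n,\qquad\theta=\left(Un^{-\delta/2}\right)^{-1/(2r)},\qquad
\ell=hn^{-\gamma}.
\]
Let $\beta=(\ell\theta)^p/\log n$ in case a) and $\beta=1$ in case b), and put
$H=\beta\theta^{-r}$. The number $Uh^{2p}$ is a constant multiple of $R_n(p+1/2)$.
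Hence $c\,n^{c_2}\leq U\leq n^{c_1}$, so $\theta\to0$ and
$\theta^{2p}\geq n^{-\delta/10}$. Since also $n^{-2\gamma p}\geq n^{-\delta/10}$, we get
\begin{equation}
\label{eqH}
H^2\geq n^{-3\delta/4}R_n(p+1/2)\geq1,\qquad\mbox{and hence}\qquad
\beta^2\geq\theta^{2r}\geq\frac1U\geq n^{-c_1}.
\end{equation}

Let $J=\lfloor n/N_0\rfloor$, so that $N_0\leq n/J\leq2N_0$. For $j=1,\dots,J$ choose
$\xi_j$ in the support of $\mu_0$ with $\mu_0\{x:x^{(1)}\leq\xi_j^{(1)}\}=j/J$. Because
$\mu_0$ is simple,
$|\xi_j^{(1)}-\xi_{j'}^{(1)}|\geq c\max\{1/n,\|\xi_j-\xi_{j'}\|_1\}$ for $j\neq j'$.
As $h\leq n^{-2}$, condition (\ref{eqsep}) holds for some $\rho$ which depends only on
$\mu_0$.

Write $x_j(y)=\xi_j+\ell ye_1$ for $y\in[0,1]$. Cluster $j$ consists of the
\emph{fine nodes} $x_j(i\theta)$, $i=0,\dots,r$, and the \emph{coarse nodes}
$x_j(i/Q)$, $i=1,\dots,Q$. For large $n$ we have $r\theta\leq1/(2Q)$. Let $\mu_n$ give
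mass $\kappa/((r+1)J)$ to each fine node and mass $(1-\kappa)/(QJ)$ to each coarse
node. Then $\mu_n\to\mu_0$ weakly.

In case a), fix an infinitely differentiable $\chi:\R^d\to[0,1]$ with $\chi(0)=1$ and
$\chi(x)=0$ for $\|x\|\geq1$, and set
\[
m_n^*(x)=m_0(x)+\beta\sum_{j=1}^J\chi\left(\frac{x-\xi_j}{\ell\theta}\right).
\]
The bumps have disjoint supports, so $m_n^*-m_0$ is $(p,c/\log n)$--smooth. Thus
$m_n^*\in\M_p$ for large $n$, and $m_n^*\to m_0$ uniformly. The difference
$m_n^*-m_0$ equals $\beta$ at the nodes $x_j(0)$ and vanishes at all other nodes.

For a node $x$ which occurs in the sample, let $\bar Y(x)$ be the mean of the responses
observed there. In both cases $|\bar Y(x)-m_0(x)|\leq\beta$. Replacing each $Y_i$ by
$\bar Y(X_i)$ changes $F_n$ only by an additive constant, so it does not change
$m_n$. From now on $F_n$ refers to these averaged responses.

In the \emph{third step} we bound the training error. Call a cluster \emph{crowded} if
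it contains more than $N$ observations, and let $Z$ be the total number of
observations in crowded clusters. By Markov's inequality, the cluster of $X_1$ contains
at least $N$ further observations with probability at most $n/(JN)$. Therefore
\begin{equation}
\label{eqZ}
\EXP Z\leq2nN_0/N.
\end{equation}
If cluster $j$ is crowded or empty, put $P_j=0$. Otherwise let $P_j$ be the polynomial
of least degree with $P_j(y)=(\bar Y-m_0)(x_j(y))$ at all sampled nodes $x_j(y)$. Its
degree is less than $N$. In the denominator of each Lagrange basis polynomial at most
$r$ factors are smaller than $1/(2Q)$ in absolute value, and these are at least
$\theta$. So the coefficients of $P_j$ are $O(\beta\theta^{-r})=O(H)$. Since $H\geq1$,
the functions
\[
g_j(s)=m_0(\xi_j+hse_1)+P_j(n^\gamma s)
\]
satisfy the assumption of Lemma \ref{le5} with $D=cHn^{\gamma N}$ and $M=r+1+Q$. We
use that lemma for all $M$ nodes of each cluster.

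Assume that the event of Lemma \ref{le5} occurs. By Lemma \ref{le2} a), its conclusion
applies to every $\bw^{(s)}$. So the assumption of Lemma \ref{le2} b) holds with
\[
A=c\,\frac{TD^2}U\leq c\,T\beta^2n^{-\delta/2+2\gamma N}\leq c\,T\beta^2n^{-\delta/4},
\qquad E=2\beta^2\frac Zn+c\,(nD\epsilon_n)^2.
\]
Here $D/\beta$ is polynomially bounded, and $\lambda/T\leq h/(n^2U)\leq\beta^2/n^2$ by
(\ref{eqH}). With (\ref{eqcrude}) we obtain
\begin{equation}
\label{eqfit}
F^{(t_n)}\leq\beta^2\left(\frac{4Z}n+o(1)\right),
\end{equation}
where the term $o(1)$ is deterministic.

In the \emph{fourth step} we show that most clusters are good in the following sense.
Write $\Delta_jf=\sum_{i=0}^r(-1)^{r-i}\binom ri f(x_j(i\theta))$. Cluster $j$ is
\emph{good} if
\begin{enumerate}
\item[(i)] all its fine nodes occur in the sample,
\item[(ii)] $|\Delta_j(\bar Y-m_0)|\geq\eta_1\beta$,
\item[(iii)] $|m_n-\bar Y|\leq\eta_0\beta$ at all its sampled nodes.
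\end{enumerate}
The cluster of $X$ is uniformly distributed and independent of the sample and the
initial weights. It violates (i) with probability at most $\kappa$, by the choice of
$N_0$.

In case a), (i) implies (ii), since $|\Delta_j(\bar Y-m_0)|=\beta$. In case b), assume
(i) and let $\nu_j$ be the number of observations at $x_j(0)$. Condition on all $X_i$
and on all responses except one of those at $x_j(0)$. Then $\Delta_j\bar Y$ is uniformly
distributed on an interval of length $2/\nu_j$. So the probability that (i) holds and
(ii) fails is at most $\eta_1\EXP\nu_j\leq2N_0\eta_1=\kappa$.

Each cluster which violates (iii) contributes at least $\eta_0^2\beta^2/n$ to
$F^{(t_n)}$. By (\ref{eqZ}) and (\ref{eqfit}), the cluster of $X$ violates (iii) with
probability at most
\[
\frac{4\,\EXP Z}{J\eta_0^2}+o(1)\leq\frac{16N_0^2}{N\eta_0^2}+o(1)\leq\kappa+o(1).
\]
Hence it is good with probability at least $1-3\kappa-o(1)$.

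In the \emph{fifth step} we show that $m_n$ is large at most coarse nodes of a good
cluster $j$. By Lemma \ref{le1} b) and (\ref{eqcrude}), the function
$y\mapsto m_n(x_j(y))$ is holomorphic and bounded by $n^{c_1}$ on $|y|\leq n^\gamma$.
Let $\Pi$ be the Taylor polynomial of degree $q$ of $y\mapsto(m_n-m_0)(x_j(y))$ at $0$.
Cauchy's estimates, the smoothness of $m_0$, the choice of $q$ and (\ref{eqH}) give
\[
\sup_{0\leq y\leq1}|(m_n-m_0)(x_j(y))-\Pi(y)|=O(n^{c_1-\gamma(q+1)})
=O(n^{-c_1})=o(\beta).
\]
So this error is at most $\eta_0\beta$. By (ii) and (iii), the $r$-th difference of
$\Pi$ at $0$ with step $\theta$ is at least
$\eta_1\beta-2^{r+1}\eta_0\beta=\eta_1\beta/2$ in absolute value. Consequently
\[
\sup_{0\leq y\leq1}|\Pi^{(r)}(y)|\geq\frac{\eta_1}2\,\beta\theta^{-r}=\frac{\eta_1}2H.
\]
By Lagrange's formula, the left-hand side is at most a constant times the maximum of
$|\Pi|$ over any $q+1$ of the points $1/Q,\dots,Q/Q$, and the constant depends only on
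$q$ and $Q$. Hence $|\Pi(i/Q)|\geq cH$ for all but at most $q$ indices $i$.

At the coarse nodes the regression function $m$ coincides with $m_0$, and
$\beta=o(H)$. So by (\ref{eqH}),
\[
|m_n-m|^2\geq cH^2>n^{-\delta}R_n(p+1/2)
\]
at all but at most $q$ coarse nodes of every good cluster. The point $X$ is a fine node
with probability $\kappa$, and one of the exceptional coarse nodes with probability at
most $q/Q\leq\kappa$. Altogether, the event in (\ref{eqlow}) has probability at least
$1-5\kappa-o(1)>1-\delta$. \eop

\head{Proof of Theorem \ref{th1}.} Apply Lemma \ref{le6} with $m_0=0$ and any simple
$\mu_0$. \eop

\subsection{Proof of Theorem \ref{th2}}

The partial derivatives of order less than $p$ of the functions in $\M_p$ are uniformly
bounded and equicontinuous. By the theorem of Arzel\`a and Ascoli, $\M_p$ is closed
under uniform limits. So $\mathcal P\times\M_p$ is completely metrizable, and Baire's
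theorem applies.

Let $O_{n,l}$ be the set of pairs $(\mu,m)$ for which (\ref{eqlow}) holds with
$\delta=1/l$, $\PROB_X=\mu$ and $Y=m(X)$. This set is open. Indeed, for fixed $n$ and
fixed initial weights, $m_n(x)$ is a continuous function of $x$ and the data. Given a
sequence of pairs which converges to $(\mu,m)$, Skorokhod's representation theorem
lets us realize $X,X_1,\dots,X_n$ so that they converge almost surely. Then the
responses and the error $|m_n(X)-m(X)|$ converge almost surely as well. By Fatou's
lemma the probability in (\ref{eqlow}) is lower semicontinuous in $(\mu,m)$.

Next we show that $O_l=\bigcup_{n\geq l}O_{n,l}$ is dense. Simple measures are dense in
$\mathcal P$: approximate by finitely many atoms in $(0,1)^d$ with distinct first
coordinates, and replace each atom by a short segment. The functions $m_0$ of Lemma
\ref{le6} a) are dense in $\M_p$: mollify, and multiply by a factor slightly less than
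one. By Lemma \ref{le6} a), every such pair $(\mu_0,m_0)$ lies in the closure of $O_l$.

Finally, the set of measures without an atom of mass at least $1/l$ is open and dense
in $\mathcal P$. So is the set of measures which give positive mass to a given
nonempty relatively open subset of $[0,1]^d$, which we let run through a countable base.
Intersecting all these conditions with $\bigcap_lO_l$ gives the required dense
$G_\delta$ set. \eop

\subsection{Proof of Theorem \ref{th3}}

In this subsection all constants are uniform over $\D_p$. The first lemma is a Fourier
representation of the kind used by Irie and Miyake (1988) and Barron (1993). The
point is that depth $L$ makes all frequencies up to the order $B^L$ available.

\begin{lemma}
\label{le7}
Let $p>d+1$ and $m\in\M_p$, and let $w$ be uniformly distributed on $[-B,B]^W$. There
is a measurable $G:\R^W\to\R$ with $\|G\|_\infty\leq c$ and
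\[
\sup_{x\in[0,1]^d}|m(x)-\EXP\{G(w)\phi(x;w)\}|\leq c\,h^p.
\]
\end{lemma}

\head{Proof.} Multiply $m$ by a fixed smooth cutoff function which equals one on
$[0,1]^d$. The product is $(p,c)$--smooth and compactly supported, so its Fourier
transform is $O((1+s)^{-p})$ at frequencies of norm $s$. Let $\Omega=c_4B^L$ with a
small constant $c_4$. Convolve the product with a kernel of bandwidth $1/\Omega$ whose
unscaled Fourier transform is smooth, real, even, supported in the unit ball and equal
to one near zero. All moments of positive order of this kernel vanish, so the result
$\bar m$ is within $O(h^p)$ of $m$ on $[0,1]^d$. Fourier inversion in polar
coordinates gives
\begin{equation}
\label{eqpolar}
\bar m(x)=\EXP\int_0^\Omega A(\vartheta,s)\,e^{is\vartheta^Tx}\,ds,\qquad
|A(\vartheta,s)|\leq c\,(1+s)^{d-1-p},
\end{equation}
where $\vartheta$ is uniformly distributed on the unit sphere. Since $p>d+1$, we have
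$\int_0^\Omega(1+s)|A(\vartheta,s)|\,ds\leq c$.

Fix a small $\eta$ as in Lemma \ref{le3} and consider the event
\[
\mathcal A=\left\{v\in V_\eta,\ \frac B{8\sqrt d}\leq\|u\|\leq\frac B{4\sqrt d}\right\}.
\]
It has constant probability. Given $\mathcal A$, the direction $\vartheta=u/\|u\|$ is
uniformly distributed, and $|u^Tx|\leq B/4$ on $[0,1]^d$. Put
$\psi=\sigma\circ\Psi$. The function $\psi'$ is positive and has integral at most $1$.
It has mass $\sigma(3)-\sigma(-3)>0.9$ on the interval $\Psi^{-1}([-3,3])$, whose length
is $O(B^{1-L})$ by Lemma \ref{le3}. For $0\leq s\leq\Omega$ put $\omega=s/\|u\|$. If
$c_4$ is small, it follows that
\[
\Gamma(\omega)=\int_\R e^{-i\omega z}\psi'(z)\,dz\qquad\mbox{satisfies}\qquad
|\Gamma(\omega)|\geq\frac12.
\]
Define
\[
\Lambda(y)=\frac1{2B}\int_{-B}^B\frac{2Bi\omega}{\Gamma(\omega)}\,
e^{-i\omega u_0}\,\psi(y+u_0)\,du_0.
\]
The factor $2Bi\omega/\Gamma(\omega)$ is $O(s)$, so $\Lambda(0)=O(s)$. For
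$|y|\leq B/4$ the bound $\psi'(z)\leq B^{L-1}e^{-|z|}$ gives
\[
\Lambda'(y)=\frac{i\omega e^{i\omega y}}{\Gamma(\omega)}
\int_{y-B}^{y+B}e^{-i\omega z}\psi'(z)\,dz
=i\omega e^{i\omega y}\left(1+O(B^{L-1}e^{-B/2})\right).
\]
Integrating from $0$ to $u^Tx$ we obtain
\[
e^{is\vartheta^Tx}=1-\Lambda(0)+\Lambda(u^Tx)+O(sB^{L-1}e^{-B/2}).
\]
We insert this into (\ref{eqpolar}) and use (\ref{eqchain}). This yields
\[
\bar m(x)=\bar a+\EXP\{G_1(w)\phi(x;w)\}+O(B^{L-1}e^{-B/2})\qquad(x\in[0,1]^d),
\]
with a real number $\bar a=O(1)$ and the bounded function
\[
G_1(w)=\frac{1_{\mathcal A}}{\PROB(\mathcal A)}\,\mathrm{Re}\int_0^\Omega
A(\vartheta,s)\,\frac{2Bi\omega}{\Gamma(\omega)}\,e^{-i\omega u_0}\,ds.
\]
Let $\mathcal A'$ be the event that the last neuron has nonnegative weights and a bias of
at least $B/2$. It has constant probability, and on it $1-\phi\leq e^{-B/2}$. So
$G=G_1+\bar a\,1_{\mathcal A'}/\PROB(\mathcal A')$ has the required properties. \eop

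Replacing the expectation by an average over the $K$ subnetworks causes an error of
order $K^{-1/2}$, which is too large for Lemma \ref{le2} b). At $n$ given points one can do
much better.

\begin{lemma}
\label{le8}
Let $x_1,\dots,x_n\in[0,1]^d$, and let $G$ be measurable with $\|G\|_\infty\leq1$. With
probability at least $1-e^{-n}$ there is $\bb$ with $b_0=0$, $\|\bb\|_\infty\leq2/K$ and
\[
\max_i|f_{\bb,\bw^{(0)}}(x_i)-\EXP\{G(w)\phi(x_i;w)\}|\leq c\,\frac{n\log n}K.
\]
\end{lemma}

\head{Proof.} We use the relative deviation inequality of Vapnik and Chervonenkis (see
Theorem 5.1 in Boucheron, Bousquet and Lugosi (2005)). It implies the following. Let
$P_K$ be the empirical measure of $K$ independent draws from $P$, and consider a class
of sets with shatter coefficients $\mathcal S(\cdot)$. With probability at least
$1-\delta$, all sets $A$ in the class satisfy
\[
P(A)\leq2P_K(A)+4\left(\log\mathcal S(2K)+\log(4/\delta)\right)/K.
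\]
We apply this to the random vector $z(w)=(\phi(x_i;w))_{i\leq n}\in[0,1]^n$ and the sets
$\{z:|y^Tz|>s\}$ with $y\in\R^n$ and $s\geq0$. These are unions of two halfspaces, so
$\mathcal S(2K)\leq(2K+1)^{2n+2}$. Take $\delta=e^{-n}$ and integrate over
$0\leq s\leq\|y\|_1$. With $\varepsilon=c\,n(\log n)/K$ we get for all $y$
\[
y^T\EXP\{G(w)z(w)\}\leq\EXP|y^Tz(w)|
\leq\frac2K\sum_{k=1}^K|y^Tz(w_k^{(0)})|+\varepsilon\|y\|_1.
\]
The right-hand side is the support function of the compact convex set
\[
\Big\{\sum_{k=1}^Kb_kz(w_k^{(0)})+e\ :\ |b_k|\leq2/K,\ \|e\|_\infty\leq\varepsilon\Big\}.
\]
By the separation theorem this set contains $\EXP\{G(w)z(w)\}$. \eop

\head{Proof of Theorem \ref{th3}.} Let $\|\cdot\|_\mu$ be the norm of $L_2(\PROB_X)$
and $\|\cdot\|_n$ its empirical counterpart. By (\ref{eqcrude}) we always have
$\|m_n-m\|_\mu\leq n^{c_1}+1$. So events of probability $O(n^{-2c_1-1})$ contribute
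$O(1/n)$ to the expected error, and we may disregard them. The proof has three steps.

In the \emph{first step} we compare the two norms. The matrix Chernoff inequality
(Theorem 1.1 in Tropp (2012)) implies that for $n$ independent positive semidefinite
matrices of dimension $K+1$, with mean equal to the identity $\mathbf I$ and norm at most
$R$, the smallest eigenvalue of their sum is at least $n/2$ with probability at least
$1-(K+1)e^{-n/(8R)}$. Condition on $\bw^{(0)}$ and put
\[
\Phi(x)=\frac{(1,\phi(x;w_1^{(0)}),\dots,\phi(x;w_K^{(0)}))^T}{\sqrt{K+1}},\qquad
\Sigma=\EXP\{\Phi(X)\Phi(X)^T\,|\,\bw^{(0)}\}.
\]
With $\varrho=16(3c_1+1)(\log n)/n$, we apply the inequality to the matrices
\[
(\Sigma+\varrho\mathbf I)^{-1/2}\left(\Phi(X_i)\Phi(X_i)^T+\varrho\mathbf I\right)
(\Sigma+\varrho\mathbf I)^{-1/2},
\]
for which $R=2/\varrho$ is admissible. Outside an event of probability $n^{-2c_1-1}$ we
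obtain
\begin{equation}
\label{eqnorm}
\|f_{\bb,\bw^{(0)}}\|_\mu^2\leq2\|f_{\bb,\bw^{(0)}}\|_n^2
+c\,\frac{K\log n}n\|\bb\|^2\qquad\mbox{for all }\bb\in\R^{K+1}.
\end{equation}
Write $\ba=\ba^{(t_n)}$ and $\tilde m_n=f_{\ba,\bw^{(0)}}$. By (\ref{eqlip}) and Lemma
\ref{le2} a),
\begin{equation}
\label{eqtilde}
\sup_{x\in[0,1]^d}|m_n(x)-\tilde m_n(x)|^2\leq c\,B^{2L-1}\|\ba\|^2
\leq\frac Kn\|\ba\|^2.
\end{equation}
We have $\|\ba\|^2\leq2T$ and $\|m_n\|_n\leq2$. So (\ref{eqnorm}) and (\ref{eqtilde}) give
$\|m_n-m\|_\mu^2\leq c\,(1+R_n(0)\log n)$. Since $R_n(0)\geq1$, this proves the theorem
for $p=0$. From now on let $p>d+1$.

In the \emph{second step} we show that, outside an event of probability $e^{-n}$, there
is a constant $c_5$ with
\begin{equation}
\label{eqind}
\|\ba^{(t)}\|^2+S_t\leq c_5\Delta\quad(t\leq t_n),\qquad\mbox{where}\quad
\Delta=\left(\frac1K+Th^{2p}\right)\log n\leq1.
\end{equation}
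Take $G$ from Lemma \ref{le7} and apply Lemma \ref{le8} to a multiple of $G$,
conditionally on the sample. This gives $\bb$ with $\|\bb\|^2\leq c/K$ and
\[
T\cdot F_n(\bb,\bw^{(0)})\leq c\,T\left(h^{2p}+\frac{n^2(\log n)^2}{K^2}\right)
\leq c\Delta,
\]
because $Tn^2(\log n)^2\leq B^{L+1}(\log n)^2\leq K$.

For $t=0$, (\ref{eqind}) is trivial. Assume that it holds for all indices less than $t$.
The gradient of $F_n$ with respect to $\bw$ at $\bc^{(s)}$ has norm at most
$cB^{L-1}\|\ba^{(s)}\|\sqrt{F^{(s)}}$. So for $s<t$
\[
\|\bw^{(s)}-\bw^{(0)}\|\leq cB^{L-1}\sqrt{c_5\Delta}\,\sqrt{TS_s}
\leq c\,c_5B^{L-1}\sqrt T\,\Delta.
\]
Together with (\ref{eqlip}) and (\ref{eqA}) this yields
\[
T\cdot F_n(\bb,\bw^{(s)})\leq c\Delta+c\,c_5^2\,\frac{B^{4L-4}T^2\Delta^2}K
\leq c\left(1+\frac{c_5^2}{B^2}\right)\Delta.
\]
Now Lemma \ref{le2} b) gives $\|\ba^{(t)}\|^2+S_t\leq c_6(1+c_5^2/B^2)\Delta$, where
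$c_6$ depends neither on $c_5$ nor on $t$. With $c_5=2c_6$ the induction closes for
large $n$.

In the \emph{third step} we combine these bounds. Let $b_0^\circ=0$,
$b_k^\circ=G(w_k^{(0)})/K$ for $k\geq1$, and $f^\circ=f_{\bb^\circ,\bw^{(0)}}$. Then
$\|\bb^\circ\|^2\leq c/K$. By Lemma \ref{le7} and independence,
\[
\EXP\|f^\circ-m\|_\mu^2=\EXP\|f^\circ-m\|_n^2\leq c\,(h^{2p}+1/K).
\]
We apply (\ref{eqnorm}) to $\ba-\bb^\circ$, that is, to the function
$\tilde m_n-f^\circ$. Using (\ref{eqtilde}), (\ref{eqind}) and
$\|m_n-m\|_n^2=F^{(t_n)}\leq c_5\Delta/T$, we get
\[
\|m_n-m\|_\mu^2\leq c\left(\frac{K\log n}n\,\Delta+\frac\Delta T
+\|f^\circ-m\|_\mu^2+\|f^\circ-m\|_n^2\right).
\]
Finally, $1/T\leq K/n$, $h^{2p}\leq R_n(p)$ and
$K\Delta/n\leq(1/n+R_n(p))\log n$. Taking expectations completes the proof. \eop

\begin{thebibliography}{99}
\small

\bibitem{Ba} Barron, A. R. (1993). Universal approximation bounds for superpositions of
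a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 930--945.

\bibitem{BRT} Belkin, M., Rakhlin, A., and Tsybakov, A. B. (2018). Does data
interpolation contradict statistical optimality? arXiv:1806.09471.

\bibitem{BBL} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of
classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9,
323--375.

\bibitem{Bu} Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not
consistent in low dimensions. \emph{Conference on Learning Theory}.

\bibitem{DK} Drews, S., and Kohler, M. (2023). Analysis of the expected $L_2$ error of
an over-parametrized deep neural network estimate learned by gradient descent without
regularization. arXiv:2311.14609.

\bibitem{EV} Erd\H{o}s, P., and V\'ertesi, P. (1980). On the almost everywhere
divergence of Lagrange interpolatory polynomials for arbitrary system of nodes.
\emph{Acta Math. Acad. Sci. Hungar.} 36, 71--89.

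\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A
Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem{HHLS} Haas, M., Holzm\"uller, D., von Luxburg, U., and Steinwart, I. (2023).
Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension.
arXiv:2305.14077.

\bibitem{HS} Holzm\"uller, D., and Steinwart, I. (2020). Training two-layer ReLU
networks with gradient descent is inconsistent. arXiv:2002.04861.

\bibitem{IM} Irie, B., and Miyake, S. (1988). Capabilities of three-layered
perceptrons. \emph{IEEE International Conference on Neural Networks}.

\bibitem{JVS} Joshi, N., Vardi, G., and Srebro, N. (2023). Noisy interpolation learning
with shallow univariate ReLU networks. arXiv:2307.15396.

\bibitem{KSNM} Karhadkar, K., Sietsema, A., Needell, D., and Mont\'ufar, G. (2026).
Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

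\bibitem{KK} Kohler, M., and Krzy\.zak, A. (2019). Over-parametrized deep neural
networks do not generalize well. arXiv:1912.03925.

\bibitem{MWE} Ma, C., Wu, L., and E, W. (2020). The slow deterioration of the
generalization error of the random feature model. \emph{Mathematical and Scientific
Machine Learning}.

\bibitem{Mal} Mallinar, N., Simon, J. B., Abedsoltan, A., Pandit, P., Belkin, M., and
Nakkiran, P. (2022). Benign, tempered, or catastrophic: A taxonomy of overfitting.
arXiv:2207.06569.

\bibitem{PD} Platte, R. B., and Driscoll, T. A. (2005). Polynomials and potential
theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.}
43, 750--766.

\bibitem{RZ} Rakhlin, A., and Zhai, X. (2018). Consistency of interpolation with
Laplace kernels is a high-dimensional phenomenon. arXiv:1812.11167.

\bibitem{Ru} Runge, C. (1901). \"Uber empirische Funktionen und die Interpolation
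zwischen \"aquidistanten Ordinaten. \emph{Z. Math. Phys.} 46, 224--243.

\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem{WW} Wein, J., and Wojtowytsch, S. (2026). The double descent and Runge
phenomena in overparametrized polynomial interpolation. arXiv:2609.37657.

\end{thebibliography}

\end{document}
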